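# A GAP IN THE RATES OF GLOBAL ROBUSTNESS FOR SYMMETRIC LOSSES

Claude

*Autonomous unpublished manuscript*

When a parameter is estimated under a symmetric loss, the choice of the loss matters less and less as the number $n$ of observations grows. We ask how fast this can happen if the model, its parametrization and the prior are chosen as favorably as possible. For classes of power losses and smooth models of any dimension, we show that, outside a nowhere dense set of parameters, the diameter of the Bayes actions set has exact order $n^{-1}$, $n^{-3/2}$ or $n^{-2}$, or else is exponentially small. All four cases occur. If the diameter is $o(n^{-2})$ throughout an open set of parameters, then in that set the posterior density is exactly symmetric about its modes, for every $n$. Similar gaps are obtained for the posterior regret and for smooth losses. The main tool is a rigidity theorem for linear spaces of functions whose third and fifth derivatives vanish at critical points.

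**1. Introduction.** A decision maker may be sure that errors of opposite signs are equally costly, and yet be unable to say whether the cost is the absolute error, the squared error or some other power. Global robustness deals with this situation by reporting the set of all Bayes actions obtained as the loss ranges over a class. The analysis is conclusive when this set is small.

Abraham and Cadre (2004) studied how the set depends on the number $n$ of observations. They proved that it approaches its limit with rate $\sqrt n$, and that the posterior regret has rate $n$ when all the losses share the same limiting action. For smooth losses which depend only on the estimation error, both of their limits are zero (see their Example 4.2), so that the true rates are faster. These rates depend on the model and on the prior. The diameter of the Bayes actions set is typically of order $1/n$ for power losses, it can be reduced by a change of parameter, and it is zero for a normal mean with a normal prior. One might expect that more and more careful choices would produce every power of $n$.

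We show that they do not. For power losses there are exactly three polynomial rates, namely $n$, $n^{3/2}$ and $n^2$, whatever the dimension of the parameter. Robustness which improves faster than $n^2$ on an open set of parameters improves exponentially fast, and this happens only because the posterior density is exactly symmetric there.

The closest earlier work is that of Rukhin (1978), who described the one-parameter models and priors for which the posterior density is symmetric and unimodal, so that the Bayes action does not depend on the even loss. Rukhin (1982, 1984) treated the underlying functional equation and vector parameters. Related exact characterizations appear in Balogh, Ibrogimov and Mityagin (2016) and Barnes, Dytso, Liu and Poor (2023). These results take an exact identity as their hypothesis, whereas we derive exact symmetry from a rate of convergence.

On the asymptotic side, posterior expansions go back at least to Johnson (1970). Parametrizations which cancel the third derivative of the log-likelihood were studied by Anscombe (1964), Hougaard (1982) and Kass and Slate (1994). Priors which bring two estimators together to a higher order were constructed by Ghosh and Liu (2011) and Okudo and Yano (2023). The separation of the posterior into an even and an odd part, which we use in Section 8.2, is central to Durante, Pozza and Szabo (2023) and Pozza, Durante and Szabo (2024). These works compute or cancel a given term of an expansion. What is new here, to our knowledge, is that cancelling three terms forces all the others to vanish.

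Section 2 contains two examples and Section 3 fixes the notation. The Bayes actions set is studied in Section 4, the posterior regret in Section 5 and smooth losses in Section 6. Section 7 examines the hypotheses. The regularity assumptions and the auxiliary results, including the rigidity theorem, are gathered in Section 8.

**2. Examples.** The first example shows that a change of parameter can gain a full power of $n$. The second shows that exact symmetry occurs in models which are far from normal.

2.1. *Exponential observations.* As in the dam construction problem of Abraham and Cadre (2004), let $X_1,\dots,X_n$ be exponential with rate $\lambda$, and take the prior $d\lambda/\lambda$. The posterior is the law of $Y/s_n$, where $Y$ is Gamma$(n,1)$ and $s_n=\sum X_i$. The median of $Y$ is $n-\frac13+\frac{8}{405n}+O(n^{-2})$ [Choi (1994)]. Hence, if the parameter of interest is $\sigma=\lambda$ and its true value is $\theta$, the posterior mean exceeds the posterior median by about $\theta/(3n)$.

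Suppose instead that the parameter of interest is $\sigma=\lambda^{1/3}$. The mean and the median of $Y^{1/3}$ are, respectively,

$$n^{1/3}\Big(1-\frac1{9n}+O(n^{-3})\Big)\quad\text{and}\quad n^{1/3}\Big(1-\frac1{9n}-\frac{7}{1215n^2}+O(n^{-3})\Big).$$

The difference between the two Bayes actions is now about $7\theta/(1215n^2)$. We shall see that, once the class contains three powers, no parametrization and no prior improve on the rate $n^2$ in this model.

2.2. *A Markov jump process.* Fix positive numbers $\lambda_{ij}=\lambda_{ji}$ for $0\le i\ne j\le k$. Let $\sigma\in\mathbb R^k$ and put $\sigma_0=0$. One observation is a path of the process on $\{0,\dots,k\}$ with jump rates $\lambda_{ij}e^{\sigma_j-\sigma_i}$, started at $0$ and stopped when it has spent one unit of time at $0$. The path ends where it starts, so the factors $e^{\sigma_j-\sigma_i}$ contributed by the jumps cancel in the likelihood.

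Let $s_i$ be the total time that $n$ independent paths spend at $i$. Under a flat prior the posterior density is proportional to

$$\exp\Big(-\sum_{i\ne j}\lambda_{ij}s_ie^{\sigma_j-\sigma_i}\Big).$$

Once every state has been visited, put $m_i=\frac12\log(s_i/s_0)$ and $u=\sigma-m$. The sum becomes

$$2\sum_{i<j}\lambda_{ij}\sqrt{s_is_j}\,\cosh(u_j-u_i),$$

an identity familiar from Donsker and Varadhan (1975). The posterior is symmetric about $m$, which is therefore a Bayes action for every even convex loss.

**3. Preliminaries and notation.**

3.1. *The model.* The parameter space $\Theta$ is an open subset of $\mathbb R^k$ and the decision space is $\mathbb R^k$. The observations are independent, with positive density $h_\sigma$ with respect to a $\sigma$-finite measure $\mu$, and we write $\ell_x(\sigma)=\log h_\sigma(x)$. The prior, which may be improper, has Lebesgue density $e^{p}$. The posterior is $\pi_n$.

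When the true value is $\theta$, the law of the sample is $Q_\theta$ and expectation is $E_\theta$. The symbols $\rightsquigarrow$, $o_P$ and $O_P$ refer to $Q_\theta$, in the sense of outer probability if necessary. The usual regularity conditions, called M, are listed in Section 8.1 and are assumed throughout Sections 3–6.

We write $D^jg(\sigma)$ for the $j$th differential of $g$ and $D^jg(\sigma)[z]$ for its value at $(z,\dots,z)$. Let $I_\theta$ be the Fisher information and let $T_j(\theta)=E_\theta D^j\ell_X(\theta)$.

3.2. *The classes of loss functions.* For $q\ge1$ and a positive definite matrix $M$, put

$$f_{q,M}(t)=(t^tMt)^{q/2},\qquad t\in\mathbb R^k.$$

A *class of power losses* is a set $\mathcal F$ of such functions, indexed by a compact set of pairs $(q,M)$ and containing $f_0(t)=|t|^2$. The loss associated with $f$ is $f(d-\sigma)$. We write

$$l_f^n(d)=\int f(d-\sigma)\,\pi_n(d\sigma),\qquad \mathcal A^n=\{d_f^n,\ f\in\mathcal F\},$$

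where $d_f^n$ minimizes $l^n_f$. The posterior mean is $d_0^n$.

When $k=1$, we call $\mathcal F$ *rich* if it contains three different exponents. When $k\geq2$, we call it rich if it contains $f_{q,M}$ for all $M$ in a nonempty open set and for three different exponents $q$, which either are $2,4,6$ or all differ from $2$ and $4$. For instance, $\mathcal F$ is rich if its index set has an interior point.

Given $\theta$, let $Z$ be $N(0,I_\theta^{-1})$. For $f\in\mathcal F$ and a polynomial $P$, define

$$H_f=E[\nabla f(Z)Z^t]\,I_\theta,\qquad \varphi_f(P)=H_f^{-1}E[\nabla f(Z)P(Z)].$$

The matrix $H_f$ is the Hessian at $0$ of $y\mapsto Ef(y-Z)$ and is positive definite (Section 8.2). We write $\varphi_0$ for $\varphi_{f_0}$. When $k=1$ and $f$ has exponent $q$,

$$\varphi_f(az^3+bz^5)=a(q+1)I_\theta^{-2}+b(q+1)(q+3)I_\theta^{-3}.\tag{3.1}$$

3.3. *Four subsets of the parameter space.* For a smooth function $g$, define the cubic form

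$$\Psi_\theta g[z]=D^3g(\theta)[z]+T_4(\theta)\big(z,z,z,I_\theta^{-1}\nabla g(\theta)\big).$$

Note that $E_\theta\Psi_\theta\ell_X=T_3(\theta)$. Put

$$P_\theta(z)=\tfrac16\Psi_\theta p[z]+\tfrac1{120}T_5(\theta)[z].$$

Let $\mathcal N$ be the set of $\theta$ such that $\Psi_\theta\ell_x=0$ for $\mu$-almost all $x$. It is closed in $\Theta$, and we denote its interior by $\mathcal N^\circ$. By continuity, there is a single $\mu$-null set outside which $\Psi_\theta\ell_x=0$ for all $\theta\in\mathcal N$. Define

$$\Theta_1=\{T_3\ne0\},\qquad \Theta_2=\{T_3=0\}\setminus\mathcal N,$$

$$\Theta_3=\{\theta\in\mathcal N^\circ:P_\theta\ne0\},\qquad \Theta_\infty=\text{interior of }\{\theta\in\mathcal N^\circ:P_\theta=0\}.$$

These sets are disjoint and do not depend on the losses. The remaining points lie on the boundary of $\mathcal N$, or on the boundary of a relatively closed subset of $\mathcal N^\circ$. They form a nowhere dense set.

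If $\Theta$ is connected and $\ell_x$, $p$ and $T_2,\dots,T_5$ are analytic, then one of the four sets has full Lebesgue measure. Indeed, an analytic function vanishes either everywhere or on a null set. Apply this to $T_3$, then to $\Psi_\theta\ell_x$ with Fubini's theorem, and then to $P_\theta$.

For $\theta\in\Theta_j$, $j=1,2,3$, we define a polynomial $\mathbf P$ by

$$\mathbf P=\tfrac16T_3(\theta)[\cdot]\ \text{ on }\Theta_1,\qquad \mathbf P=\tfrac16Y_\theta[\cdot]\ \text{ on }\Theta_2,\qquad \mathbf P=P_\theta\ \text{ on }\Theta_3.$$

Here $Y_\theta$ is a centered Gaussian cubic form with the same covariance as $\Psi_\theta\ell_X$. In each case $\mathbf P$ is almost surely nonzero and has no linear term.

**4. The Bayes actions set.** We first identify the three polynomial rates. Let $m_n$ be the local mode of the posterior density near $\theta$ (Section 8.2).

THEOREM 4.1. *Let $\mathcal F$ be a class of power losses and let $\theta\in\Theta_j$, $j=1,2,3$. Then, for the supremum norm on $\mathcal F$,*

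$$n^{(j+1)/2}(d_f^n-m_n)_{f\in\mathcal F}\rightsquigarrow(\varphi_f(\mathbf P))_{f\in\mathcal F}.$$

*Consequently,*

$$n^{(j+1)/2}\operatorname{diam}\mathcal A^n\rightsquigarrow\operatorname{diam}\{\varphi_f(\mathbf P),\ f\in\mathcal F\}.$$

*If $\mathcal F$ is rich, this limit is almost surely positive.*

The next theorem is the main result. It states that the list of polynomial rates stops there.

THEOREM 4.2. *Let $\mathcal F$ be a rich class of power losses and let $U\subset\Theta$ be open. The following statements are equivalent:*

(a) *For every $\theta\in U$, $n^2\operatorname{diam}\mathcal A^n\to0$ in $Q_\theta$ probability.*

(b) *$U\subset\Theta_\infty$.*

(c) *For every $n$ and almost every sample, if $m\in U$ is a critical point of the (unnormalized) posterior density, then this density is symmetric about $m$ on every ball with center $m$ contained in $U$.*

(d) *For every $\theta\in U$ there is $\eta>0$ such that $e^{\eta n}\operatorname{diam}\mathcal A^n\to0$ in $Q_\theta$ probability.*

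The case $U=\Theta=\mathbb R^k$ is worth stating separately. If the diameter is $o_P(n^{-2})$ at every $\theta$, then at every sample size the posterior is symmetric about any mode that it has. That mode is then a Bayes action for all even convex losses. Thus a rate condition on three losses, when $k=1$, already yields the universal Bayes estimators of Rukhin (1978).

EXAMPLE 4.1 (Section 2.1, continued). Let the exponents range over $[1,\bar q]$, with $\bar q\ge2$. For $\sigma=\lambda$ we have $I_\theta=\theta^{-2}$ and $T_3=2\theta^{-3}$. Hence $\Theta=\Theta_1$ and, by (3.1), $n\operatorname{diam}\mathcal A^n\rightsquigarrow\theta(\bar q-1)/3$.

For $\sigma=\lambda^{1/3}$ we have $\ell_x=3\log\sigma-x\sigma^3$ and $p=-\log\sigma$. Then

$$I_\theta=9\theta^{-2},\qquad \Psi_\theta g=g'''(\theta)-2\theta^{-2}g'(\theta),\qquad T_5=72\theta^{-5},$$

and $\Psi_\theta\ell_x=\Psi_\theta p=0$. Hence $\Theta=\Theta_3$ and

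$$n^2\operatorname{diam}\mathcal A^n\rightsquigarrow\theta(\bar q-1)(\bar q+5)/1215.$$

For $\bar q=2$, both limits agree with Section 2.1.

For a general parametrization $\lambda(\sigma)$, the equation $T_3=0$ reads $3\lambda\lambda''=2\lambda'^2$. On an interval it forces $\sigma$ to be an affine function of $\lambda^{1/3}$, and then $T_5\neq0$. So $\Theta_\infty$ is empty for every parametrization and every prior.

EXAMPLE 4.2. In the logistic location model with a flat prior, put $t=\tanh((x-\sigma)/2)$. Then $\ell_x'=t$ and $\ell_x'''=-t(1-t^2)/2$. By symmetry $T_3=0$, but $\ell_x'''$ is not proportional to $\ell_x'$. Hence $\Theta=\Theta_2$. The rate is $n^{3/2}$ and the limit is a positive multiple of $|N(0,1)|$.

The model of Section 2.2 satisfies (c), so that $\Theta=\Theta_\infty$. Appending independent normal means with normal priors to Examples 4.1 and 4.2 shows that all four cases occur in every dimension.

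PROOF OF THEOREM 4.1. In the notation of Section 8.2, $d_f^n=m_n+y_f/\sqrt n$. Proposition 8.1(i) gives

$$n^{(j+1)/2}(d_f^n-m_n)=\varphi_f(\mathbf P_n)+o_P(1)$$

uniformly in $f$, and $\mathbf P_n\rightsquigarrow\mathbf P$ by Lemma 8.1. The two limits follow by continuous mapping. Positivity follows from Lemma 8.2. □

PROOF OF THEOREM 4.2. Assume (a). By Theorem 4.1, $U$ meets neither $\Theta_1$ nor $\Theta_2$. Hence $U\subset\mathcal N$ and, since $U$ is open, $U\subset\mathcal N^\circ$. For the same reason $U$ does not meet $\Theta_3$, and (b) follows.

Assume (b). Let $V$ be the linear span of the restrictions to $U$ of $p$ and of the functions $\ell_x$, for $x$ outside the null set of Section 3.3. We check the conditions R1–R3 of Theorem 8.1 at $\theta\in U$.

Condition R1 holds because $I_\theta$ is invertible. Since $P_\theta=0$, both $\Psi_\theta p$ and $T_5(\theta)$ vanish. Thus $\Psi_\theta g=0$ for all $g\in V$, which gives R2. The vectors $(Dg(\theta),\dots,D^5g(\theta))$, $g\in V$, form a finite-dimensional linear space. This space contains $(D\ell_X(\theta),\dots,D^5\ell_X(\theta))$ almost surely, and hence contains its expectation. So some $g\in V$ satisfies

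$$\nabla g(\theta)=0,\qquad D^2g(\theta)=I_\theta,\qquad D^5g(\theta)=-T_5(\theta)=0,$$

which is R3. The log-posterior $p+\sum\ell_{X_i}$ belongs to $V$ almost surely, and Theorem 8.1 yields (c).

Finally, (c) implies (d) by Proposition 8.1(ii), and (d) implies (a). □

**5. Posterior regret.** Suppose that the posterior mean is used although the true loss is some $f\in\mathcal F$. Losses with different exponents are not on the same scale, so we consider the largest relative regret

$$\rho^n=\sup_{f\in\mathcal F}\frac{l_f^n(d_0^n)-l_f^n(d_f^n)}{l_f^n(d_f^n)}.$$

THEOREM 5.1. *Let $\mathcal F$ be a rich class of power losses. If $\theta\in\Theta_j$, $j=1,2,3$, then*

$$n^j\rho^n\rightsquigarrow\sup_{f\in\mathcal F}\frac{v_f^tH_fv_f}{2Ef(Z)},\qquad v_f=\varphi_f(\mathbf P)-\varphi_0(\mathbf P),$$

*and the limit is almost surely positive. If $\theta\in\Theta_\infty$, then $\rho^n=O_P(e^{-\eta n})$ for some $\eta>0$.*

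In particular, a relative regret which is $o_P(n^{-3})$ throughout an open set is exponentially small there.

PROOF. By homogeneity, the ratio which defines $\rho^n$ equals $(R_f(y_0)-R_f(y_f))/R_f(y_f)$, in the notation of Section 8.2. Its denominator tends to $Ef(Z)$ uniformly in $f$.

For $\theta\in\Theta_j$, integrating (8.4) along the segment from $y_f$ to $y_0$ shows that the numerator is

$$\tfrac12(y_0-y_f)^tH_f(y_0-y_f)+o_P(n^{-j}).$$

The limit follows from (8.3), and it is positive by Lemma 8.2.

For $\theta\in\Theta_\infty$, convexity bounds the numerator by $|\nabla R_f(y_0)|\,|y_0-y_f|$. We conclude by Theorem 4.2(c) and Proposition 8.1(ii). □

**6. Smooth losses.** The losses of Abraham and Cadre (2004) have an invertible Hessian at their minimum. They all look quadratic on the scale of the posterior, so their Bayes actions merge faster than those of power losses. There is nevertheless a gap.

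Let $\mathcal K$ be a compact set of positive definite matrices with nonempty interior. Let $\mathcal F$ consist of $f_0$ and of the $f_{q,M}$ with $q\in\{2,4,6\}$ and $M\in\mathcal K$. Denote by $\tilde d_f^n$ the Bayes action for the smooth loss $f_0+f$, and put $\tilde{\mathcal A}^n=\{\tilde d_f^n,\ f\in\mathcal F\}$. For $k=1$, these are losses of the type considered in Example 4.2 of that paper.

THEOREM 6.1. *If $\theta\in\Theta_j$, $j=1,2,3$, then uniformly in $f=f_{q,M}\in\mathcal F$,*

$$n^{(j+q-1)/2}(\tilde d_f^n-d_0^n)\rightsquigarrow\tfrac12H_f\big(\varphi_f(\mathbf P)-\varphi_0(\mathbf P)\big).$$

*If $\theta\in\Theta_\infty$, then $\operatorname{diam}\tilde{\mathcal A}^n=O_P(e^{-\eta n})$ for some $\eta>0$. For an open set $U$, statements* (a)–(d) *of Theorem 4.2 hold if and only if $n^4\operatorname{diam}\tilde{\mathcal A}^n\to0$ in $Q_\theta$ probability for every $\theta\in U$.*

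PROOF. For $q=2$ both sides of the display vanish, so let $q\in\{4,6\}$ and put $\tau=n^{1-q/2}$. The point $\tilde y=\sqrt n(\tilde d_f^n-m_n)$ minimizes $R_{f_0}+\tau R_f$. Since $\nabla R_{f_0}(y)=2c_n(y-y_0)$,

$$2c_n(\tilde y-y_0)=-\tau\nabla R_f(\tilde y).\tag{6.1}$$

Take the scalar product with $\tilde y-y_0$ and use the monotonicity of $\nabla R_f$. This gives

$$2c_n|\tilde y-y_0|\le\tau|\nabla R_f(y_0)|.$$

On $\Theta_\infty$ the right-hand side is exponentially small, by Proposition 8.1(ii). On $\Theta_j$ it is $o_P(n^{-j/2})$, so (8.4) gives

$$\nabla R_f(\tilde y)=H_f(y_0-y_f)+o_P(n^{-j/2}).$$

The limit now follows from (6.1) and (8.3).

By Lemma 8.2, the limit process is almost surely not identically zero. Since $(j+q-1)/2\le4$ and $d_0^n\in\tilde{\mathcal A}^n$, the sequence $n^4\operatorname{diam}\tilde{\mathcal A}^n$ cannot tend to zero on $\Theta_1\cup\Theta_2\cup\Theta_3$. The last assertion follows as in the proof of Theorem 4.2. □

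**7. Discussion.** Example 4.1 shows that the exponent $2$ in Theorem 4.2 cannot be lowered. We do not claim that the exponent $4$ in Theorem 6.1 is optimal.

Three losses are needed in Theorem 4.2. In Example 4.1 with $\sigma=\lambda^{1/3}$, write $P_\theta=az^3+bz^5$. By (3.1), two exponents $q\ne q'$ have the same limit if and only if $a+b(q+q'+4)/I_\theta=0$. This is a linear differential equation for $p$, which can be solved on a bounded interval $U$. The two Bayes actions then differ by $o_P(n^{-2})$ on $U$, although $U\subset\Theta_3$. We leave open the corresponding threshold for two losses.

The hypothesis must also hold on more than an isolated point. The proof of Theorem 4.1 gives $n^2\operatorname{diam}\mathcal A^n\to0$ at every $\theta\in\mathcal N^\circ$ where $P_\theta=0$, including an isolated zero.

Finally, the difficulty of Theorem 4.2 lies in the case $k\ge2$. For $k=1$, on $\mathcal N^\circ$ we have $\ell_x'''=A\ell_x'$ for a function $A$ of $\sigma$ alone, and $T_5=-2A'I_\theta$. On an interval of $\Theta_\infty$, $A$ is therefore constant, and symmetry follows by solving the equation.

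For $k\ge2$ we still have $D^3\ell_x[\xi]=A(\xi)^t\nabla\ell_x$, but $A$ need not be constant in $\sigma$. In Section 2.2, a constant $A$ would have to satisfy $A_j(\xi)-A_i(\xi)=(\xi_j-\xi_i)^3$ for all $i,j$, with $A_0=\xi_0=0$. This is impossible for $k\geq2$. The proof in Section 8.4 therefore establishes symmetry without solving the equations.

**8. Auxiliary assumptions and results.**

8.1. *The assumptions* M. The function $(x,\sigma)\mapsto\ell_x(\sigma)$ is measurable, and $p$ and all the $\ell_x$ are $C^\infty$. For every $\theta\in\Theta$:

M1. On some neighborhood of $\theta$, $\|D^j\ell_x\|\le b(x)$ for $1\le j\le7$, where $E_\theta b(X)^2<\infty$.

M2. $E_\theta\nabla\ell_X(\theta)=0$, and $I_\theta=E_\theta[\nabla\ell_X(\theta)\nabla\ell_X(\theta)^t]=-T_2(\theta)$ is positive definite. The maps $T_2$, $T_4$ and $T_5$ are continuous.

M3. The posterior exists with probability tending to 1. For every $\alpha>0$ there is $\eta>0$ such that

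$$e^{\eta n}\int_{|\sigma-\theta|\ge\alpha}(1+|\sigma|^{\bar q})\,\pi_n(d\sigma)\to0$$

in probability, where $\bar q$ is the largest exponent in the class of losses.

Assumption M3 is of the same form as assumption M2 of Abraham and Cadre (2004). It follows from (8.1) below when the log-posterior is concave, as it is in the models of Section 2 and Example 4.2.

8.2. *Asymptotics for the posterior expected loss.* Fix $\theta$ and put $G_n=n^{-1}(p+\sum_{i\le n}\ell_{X_i})$. By M1, M2 and the law of large numbers, for every small enough $r>0$ there are $c,C>0$ such that, with probability tending to 1,

$$D^2G_n\le-c\,\mathrm{Id},\qquad \|D^jG_n\|\le C\quad(2\le j\le7)\qquad\text{on }B(\theta,3r).\tag{8.1}$$

With probability tending to 1, $G_n$ has a unique critical point $m_n$ in this ball. Moreover,

$$\sqrt n(m_n-\theta)=I_\theta^{-1}\sqrt n\,\nabla G_n(\theta)+o_P(1),$$

and $D^jG_n\to T_j(\theta)$ for $2\le j\le5$, uniformly on the segment $[\theta,m_n]$. We work on these events and assume that $|m_n-\theta|<r/2$. Put

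$$\psi_n(z)=\tfrac n2\big(G_n(m_n+z/\sqrt n)-G_n(m_n-z/\sqrt n)\big).$$

LEMMA 8.1. *Let $\theta\in\Theta_j$, $j=1,2,3$, and put $\varepsilon_n=n^{-j/2}$. There are odd polynomials $\mathbf P_n$ of degree at most $5$ such that $\mathbf P_n\rightsquigarrow\mathbf P$ and*

$$|\psi_n(z)-\varepsilon_n\mathbf P_n(z)|\le C'n^{-5/2}|z|^7,\qquad|z|\le2r\sqrt n.$$

PROOF. By Taylor's formula and (8.1), the bound holds with

$$\varepsilon_n\mathbf P_n(z)=\frac{D^3G_n(m_n)[z]}{6\,n^{1/2}}+\frac{D^5G_n(m_n)[z]}{120\,n^{3/2}}.$$

The convergence is immediate for $j=1$.

For $j=2$, expanding $D^3G_n$ about $\theta$ gives

$$\sqrt n\,D^3G_n(m_n)=\sqrt n\,\Psi_\theta G_n+o_P(1).$$

This converges to $Y_\theta$ by the central limit theorem.

For $j=3$, we have $m_n\in\mathcal N$ with probability tending to 1. Since $\nabla G_n(m_n)=0$,

$$D^3G_n(m_n)=\Psi_{m_n}G_n=n^{-1}\Psi_{m_n}p.$$

Hence $\mathbf P_n\to P_\theta$. □

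Let $\phi$ be the density of $Z$. Define

$$w_n(z)=\phi(0)\exp\big(n\{G_n(m_n+z/\sqrt n)-G_n(m_n)\}\big)$$

if $m_n+z/\sqrt n\in\Theta$, and $w_n(z)=0$ otherwise. Put

$$c_n=\int w_n,\qquad R_f(y)=\int f(y-z)w_n(z)\,dz.$$

For $f$ with exponent $q$,

$$l_f^n(m_n+y/\sqrt n)=c_n^{-1}n^{-q/2}R_f(y).$$

The function $R_f$ is convex and differentiable. We denote its minimizer by $y_f$, and write $y_0$ for $y_{f_0}$.

PROPOSITION 8.1. *Let $\mathcal F$ be a class of power losses. The following statements hold uniformly in $f\in\mathcal F$. We have $c_n\to1$ and $R_f(y)\to Ef(y-Z)$ in probability, uniformly in $|y|\le1$. With probability tending to 1, the minimizer $y_f$ is unique. Furthermore:*

(i) *If $\theta\in\Theta_j$, $j=1,2,3$, then* (8.3) *and* (8.4) *below hold.*

(ii) *If $\psi_n=0$ on $\{|z|<2r\sqrt n\}$ with probability tending to 1, then $y_f$ and $\nabla R_f(y_0)$ are $O_P(e^{-\eta n})$ for some $\eta>0$.*

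PROOF. Let $\chi$ be a smooth even function with values in $[0,1]$, equal to 1 on $B(0,r)$ and with support in $B(0,2r)$. Put $\bar w_n(z)=\chi(z/\sqrt n)w_n(z)$, and define $\bar R_f$ as $R_f$ with $\bar w_n$ in place of $w_n$.

By (8.1), $\bar w_n$ and its first two derivatives are bounded by a constant times $(1+|z|^2)e^{-c|z|^2/2}$. They converge in probability to those of $\phi$, uniformly on compact sets. By M3,

$$\int(1+|z|^{\bar q})(w_n-\bar w_n)\,dz=c_nO_P(e^{-\eta n})$$

for some $\eta>0$. Hence $c_n\to1$, and $R_f-\bar R_f$ and its gradient are $O_P(e^{-\eta n})$ on the unit ball. The convergence of $R_f$ follows.

On the unit ball, $D^2\bar R_f(y)=\int f(y-z)D^2\bar w_n(z)\,dz$ converges uniformly to the Hessian of $Ef(y-Z)$. This limit is continuous in $(q,M,y)$. It is positive definite because $f$ is convex and coercive and $\phi>0$: for $\xi\neq0$, the distributional derivative $\partial_\xi^2f$ is a nonzero positive measure.

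Let $a_n$ be the odd part of $\bar w_n$. Since $\nabla f$ is odd, $\nabla\bar R_f(0)=-b_f$, where $b_f=\int\nabla f\,a_n$. Thus, for $|y|\le1$,

$$\nabla R_f(y)=-b_f+\Big(\int_0^1D^2\bar R_f(sy)\,ds\Big)y+O_P(e^{-\eta n}).\tag{8.2}$$

As $b_f=o_P(1)$, with probability tending to 1 we have $y^t\nabla R_f(y)>0$ on the unit sphere for all $f$. All minimizers therefore lie in the unit ball. There $R_f$ is strictly convex, being the sum of $\bar R_f$ and a convex function. So $y_f$ is unique, and (8.2) gives

$$y_f=(H_f+o_P(1))^{-1}\big(b_f+O_P(e^{-\eta n})\big).$$

In case (ii), $a_n=0$ and $b_f=0$, and the claim follows from (8.2).

In case (i), note that $a_n=(\bar w_n-a_n)\tanh\psi_n$. By Lemma 8.1, $\varepsilon_n^{-1}a_n-\mathbf P_n\phi$ tends to zero in probability, uniformly on compact sets. It is also dominated by $O_P(1)(1+|z|^7)e^{-c|z|^2/2}$. Hence $b_f=\varepsilon_n(E[\nabla f(Z)\mathbf P_n(Z)]+o_P(1))$, and so

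$$y_f=\varepsilon_n\big(\varphi_f(\mathbf P_n)+o_P(1)\big).\tag{8.3}$$

Using (8.2) again, we obtain for every $\rho>0$

$$\sup_{|y|\le\rho\varepsilon_n}|\nabla R_f(y)-H_f(y-y_f)|=o_P(\varepsilon_n).\tag{8.4}$$

□

8.3. *A technical result for rich classes.*

LEMMA 8.2. *Let $\mathcal F$ be rich and let $P$ be an odd polynomial of degree at most $5$. If $\varphi_f(P)$ does not depend on $f\in\mathcal F$, then $P$ is linear.*

PROOF. Let $v$ be the common value. Since $\varphi_f(v^tI_\theta z)=v$, we may subtract this linear form from $P$ and assume that $E[\nabla f(Z)P(Z)]=0$ for all $f\in\mathcal F$. We must show that $P=0$. After a linear change of variables, $Z$ is standard normal.

For each of the three exponents,

$$E[(Z^tMZ)^{q/2-1}Z\,P(Z)]=0$$

for $M$ in an open set, and hence for all positive definite $M$ by analyticity. Take $M=\mathrm{Id}+s\xi\xi^t$, differentiate $i$ times at $s=0$, and take the scalar product with $\xi$. This gives

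$$\Big(\prod_{m=1}^{i}(q/2-m)\Big)E\big[|Z|^{q-2-2i}(\xi^tZ)^{2i+1}P(Z)\big]=0.\tag{8.5}$$

Suppose that the exponents are $2,4,6$, and take $i=q/2-1$. Then $P(Z)$ is orthogonal to $(\xi^tZ)^m$ for $m=1,3,5$ and all $\xi$. These functions span the odd polynomials of degree at most 5, so $P=0$.

Otherwise, write $P=P_1+P_3+P_5$ in homogeneous parts and take $i=2$, or $i=0$ if $k=1$. In polar coordinates, (8.5) says that

$$P_1+(q+k)P_3+(q+k)(q+k+2)P_5$$

is orthogonal on the unit sphere to all forms of degree 5. On the sphere this function is itself such a form, so it vanishes there. Since this holds for three values of $q$, we get $P_1=P_3=P_5=0$. □

8.4. *A rigidity theorem.* Let $U\subset\mathbb R^k$ be open and let $V$ be a real linear space of $C^\infty$ functions on $U$. Write $V_\theta=\{g\in V:\nabla g(\theta)=0\}$. We assume that, for every $\theta\in U$:

R1. $\{\nabla g(\theta),\ g\in V\}=\mathbb R^k$.

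R2. $D^3g(\theta)=0$ for every $g\in V_\theta$.

R3. For some $g\in V_\theta$, $D^2g(\theta)$ is positive definite and $D^5g(\theta)=0$.

THEOREM 8.1. *Under* R1–R3, *every $g\in V$ is analytic. If $g\in V_\theta$ and $B(\theta,r)\subset U$, then $g(\theta+u)=g(\theta-u)$ for all $|u|<r$.*

PROOF. Repeated indices are summed in Steps 2–5. Fix $\theta_0\in U$, and choose $g_1,\dots,g_k\in V$ whose gradients are independent on a ball $B$ with center $\theta_0$. For $g\in V$ and $\theta\in B$, there is a unique element of $V_\theta$ of the form

$$g^\theta=g-\sum_i\nu_i(\theta)g_i.$$

The $\nu_i$ are smooth, and $g^{\theta_0}=g$ if $g\in V_{\theta_0}$. Applying R2 to $g^\theta$ shows that there is a smooth field $A$ of symmetric trilinear maps into $\mathbb R^k$ such that, on $B$,

$$D^3g(x,y,z)=A(x,y,z)^t\nabla g\qquad\text{for all }g\in V.\tag{8.6}$$

The proof has six steps.

STEP 1. *We show that $D^5\tilde g(\theta_0)=0$ for every $\tilde g\in V_{\theta_0}$.*

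Let $g$ be given by R3 at $\theta_0$. For $\theta$ near $\theta_0$, let $H$ and $\tilde H$ be the Hessians at $\theta$ of $g^\theta$ and $\tilde g^\theta$, and put $\Sigma=H^{-1}\tilde H$. Differentiating (8.6) gives, at $\theta$,

$$D^4g^\theta(x,y,z,w)=A(x,y,z)^tHw,\qquad D^4\tilde g^\theta(x,y,z,w)=D^4g^\theta(x,y,z,\Sigma w).$$

Both forms are symmetric, so $\Sigma$ can be moved to any argument of $D^4g^\theta$. Therefore

$$A(\Sigma x,y,z)=A(x,\Sigma y,z)\qquad\text{near }\theta_0.\tag{8.7}$$

Choose linear coordinates in which $H(\theta_0)=\mathrm{Id}$ and $\Sigma(\theta_0)=\operatorname{diag}(s_1,\dots,s_k)$. By (8.7), $A(e_a,e_b,\cdot)=0$ at $\theta_0$ whenever $s_a\ne s_b$. Differentiating (8.7) at $\theta_0$ gives

$$(s_a-s_b)\,\partial_iA(e_a,e_b,e_c)=A(e_a,(\partial_i\Sigma)e_b,e_c)-A((\partial_i\Sigma)e_a,e_b,e_c).$$

Write $A_{abc}=A(e_a,e_b,e_c)$, with components $A^j_{abc}$. We see that $\partial_iA_{abc}(\theta_0)=0$ when $s_a,s_b,s_c$ are all different.

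Now differentiate (8.6) twice at $\theta_0$ and use R2. Applied to $g$, this gives $\partial_iA^j_{abc}+\partial_jA^i_{abc}=0$. Applied to $\tilde g$, it then gives

$$\partial_a\partial_b\partial_c\partial_i\partial_j\tilde g(\theta_0)=(s_j-s_i)\,\partial_iA^j_{abc}.$$

The left-hand side is symmetric in its five indices. If two of them have the same $s$, call them $i$ and $j$. If not, $s_a,s_b,s_c$ are all different. In both cases the right-hand side is zero.

Since $\theta_0$ is arbitrary, the conclusion of this step holds throughout $U$.

STEP 2. *A recursion for the Taylor coefficients.*

By R3, $V_{\theta_0}$ is spanned by its elements with positive definite Hessian at $\theta_0$. Fix such an element $g$, and shrink $B$ so that $H(\theta)=D^2g^\theta(\theta)$ is positive definite on $B$.

Differentiating $\nabla g^\theta(\theta)=0$ gives $H_{ab}=\partial_a\nu_i\,\partial_bg_i$. The Jacobian of $\nu$ is thus invertible, and there are smooth functions $\Gamma^m_{ab}=\Gamma^m_{ba}$ such that

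$$\Box_{ab}=\partial_a\partial_b-\Gamma_{ab}^m\partial_m$$

annihilates every $\nu_i$. Hence $\Box_{ab}$ annihilates $\theta\mapsto g^\theta(\sigma)$ for each fixed $\sigma$.

Let $F_j(\theta,u)=D^jg^\theta(\theta)[u]/j!$ be the term of degree $j$ in the Taylor series of $g^\theta(\theta+u)$. From now on we write $\partial_a=\partial/\partial\theta_a$ and $\delta_a=\partial/\partial u_a$, and we put

$$\gamma_{ab}=\Gamma_{ab}^m\delta_m,\qquad L_{ab}=\partial_a\delta_b+\partial_b\delta_a-\gamma_{ab}.$$

In the variables $(\theta,u)$, differentiation in $\theta_a$ at fixed $\sigma=\theta+u$ is $\partial_a-\delta_a$. Comparing terms of degree $j$ in $u$, we obtain

$$\Box_{ab}F_j+\delta_a\delta_bF_{j+2}=L_{ab}F_{j+1},\qquad j\ge0.\tag{8.8}$$

We know that $F_1=F_3=F_5=0$ on $B$. We shall prove by induction that all the odd $F_j$ vanish.

Let $d\ge2$ be even and suppose that $F_{d-1}=F_{d+1}=0$ on $B$. Taking $j=d-1$, $d$ and $d+1$ in (8.8) gives

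$$L_{ab}F_d=0,\qquad\delta_a\delta_bF_{d+2}=-\Box_{ab}F_d,\qquad\delta_a\delta_bF_{d+3}=L_{ab}F_{d+2}.\tag{8.9}$$

For a constant vector $\xi$, an index $\xi$ denotes contraction with $\xi$. Define the following polynomials in $\xi$:

$$\zeta^m=\Gamma^m_{\xi\xi},\qquad\Lambda^m=\partial_\xi\zeta^m,\qquad N^m=\Box_{\xi\xi}\zeta^m,\qquad\omega_{ab}=\Lambda^a\xi_b-\Lambda^b\xi_a.$$

By (8.9), $\delta_\xi^4F_{d+3}=[\Box_{\xi\xi},L_{\xi\xi}]F_d$. Here $\Box_{\xi\xi}=\partial_\xi^2-\zeta^m\partial_m$ and $L_{\xi\xi}=2\partial_\xi\delta_\xi-\zeta^m\delta_m$, and

$$[\Box_{\xi\xi},\partial_\xi]=\Lambda^m\partial_m,\qquad[\Box_{\xi\xi},\zeta^m]=2\Lambda^m\partial_\xi+N^m.$$

It follows that

$$\delta_\xi^4F_{d+3}=\omega_{ab}(\xi)W_{ab}-N^m(\xi)\,\delta_mF_d,\qquad W_{ab}=(\partial_a\delta_b-\partial_b\delta_a)F_d.\tag{8.10}$$

Fix $\theta_1\in B$ and choose linear coordinates in which $H(\theta_1)=\mathrm{Id}$. For $d=2$, the left-hand side of (8.10) is zero and $\delta_mF_2=u_m$ at $\theta_1$. Comparing the coefficients of $u_m$, we see that at $\theta_1$ each $N^m$ is a linear combination of the quartic forms $\omega_{ab}$.

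Now let $d\ge4$, and put $F=F_d(\theta_1,\cdot)$ and $S=F_{d+3}(\theta_1,\cdot)$. Setting $\xi=u$ in (8.10) and using Euler's identity shows that

$$S\text{ belongs to the ideal generated by the polynomials }\omega_{ab}.\tag{8.11}$$

In Steps 3–5 we prove that $\omega_{ab}(\delta)S=0$. All coefficients are evaluated at $\theta_1$ after differentiation. An *operator* means a homogeneous differential operator in $u$ with constant coefficients.

STEP 3. *Operators which annihilate $S$.*

The first equation of (8.9) reads $(\delta_b\partial_a+\delta_a\partial_b)F_d=\gamma_{ab}F_d$. Differentiating it in $u$ and permuting the indices gives, on $B$,

$$\alpha\,\partial_aF_d=K_a(\alpha)F_d\quad\text{for every second-order operator }\alpha.\tag{8.12}$$

Here $K_a$ is the linear map on second-order operators, depending on $\theta$, defined by

$$K_a(\delta_b\delta_c)=\tfrac12(\delta_c\gamma_{ab}+\delta_b\gamma_{ac}-\delta_a\gamma_{bc}).$$

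In particular,

$$\delta_cW_{ab}=X_{ab,c}F,\qquad X_{ab,c}=\delta_b\gamma_{ac}-\delta_a\gamma_{bc}.\tag{8.13}$$

Suppose that an operator $T$ of order at most 3 annihilates $F$ and all the $W_{ab}$. By (8.10), all fourth derivatives of $TS$ vanish. As $TS$ is homogeneous of degree at least $d\ge4$, we get $TS=0$. We apply this remark twice.

First, let $\alpha$ be of order 2 with $\alpha F=0$. By (8.13), $\alpha W_{ab}$ has zero gradient. It is homogeneous of degree $d-3\ge1$, so it vanishes. Hence

$$\text{every second-order operator which annihilates }F\text{ annihilates }S.\tag{8.14}$$

Second, let $J_{ab,ce}=\delta_eX_{ab,c}-\delta_cX_{ab,e}$. By (8.13), $J_{ab,ce}F=0$ and

$$J_{ab,ce}W_{ij}=(X_{ab,c}X_{ij,e}-X_{ab,e}X_{ij,c})F.$$

This expression changes sign when the pairs $ab$ and $ij$ are exchanged. On the other hand,

$$J_{ab,ce}=\delta_b\delta_e\gamma_{ac}-\delta_a\delta_e\gamma_{bc}-\delta_b\delta_c\gamma_{ae}+\delta_a\delta_c\gamma_{be}$$

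is unchanged when the pairs $ab$ and $ce$ are exchanged. A function of three arguments which is symmetric under one transposition and antisymmetric under another is zero. So $J_{ab,ce}W_{ij}=0$, and therefore

$$J_{ab,ce}S=0.\tag{8.15}$$

STEP 4. *We show that $(K_eK_a-K_aK_e)(\alpha)S=0$ for every second-order operator $\alpha$.*

Equation (8.15) is Saint-Venant's compatibility condition from linear elasticity, and we use it in the classical way. It provides polynomials $\hat W_{ab}$ with $\delta_c\hat W_{ab}=X_{ab,c}S$. Then

$$\delta_c(\gamma_{ab}S+\hat W_{ab})=2K_a(\delta_b\delta_c)S$$

is symmetric in $b$ and $c$. So there are polynomials $S_a$ with $2\delta_bS_a=\gamma_{ab}S+\hat W_{ab}$. They satisfy $\alpha S_a=K_a(\alpha)S$ for every second-order $\alpha$. Consequently, for all second-order $\alpha$ and $\beta$,

$$\beta\,K_a(\alpha)S=\alpha\,K_a(\beta)S.$$

Using this identity twice, we find that for second-order $\alpha,\beta,\beta'$,

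$$\beta\beta'K_e(K_a(\alpha))S=\beta'K_a(\alpha)K_e(\beta)S=\alpha\,K_a(\beta')K_e(\beta)S.$$

The last expression is unchanged when $(e,\beta)$ and $(a,\beta')$ are exchanged. Thus all fourth derivatives of $(K_eK_a-K_aK_e)(\alpha)S$ vanish. This polynomial is homogeneous of degree $d+1\geq4$, so it is zero.

STEP 5. *We show that $S=0$.*

Differentiate (8.12) with respect to $\theta_e$ and apply (8.12) once more. This gives

$$\alpha\,\partial_e\partial_aF_d=(\partial_eK_a+K_eK_a)(\alpha)F_d.$$

The left-hand side is symmetric in $a$ and $e$. By (8.14) and Step 4, the operator $2(\partial_eK_a-\partial_aK_e)(\delta_b\delta_c)$ annihilates $S$.

Let us write operators as polynomials in $\xi$, and put $\gamma_{ab;e}=(\partial_e\Gamma^m_{ab})\xi_m$. The above operator is

$$\xi_c(\gamma_{ab;e}-\gamma_{eb;a})+\xi_b(\gamma_{ac;e}-\gamma_{ec;a})-\xi_a\gamma_{bc;e}+\xi_e\gamma_{bc;a}.$$

Multiplying by $\xi_e\xi_c$ and summing yields

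$$|\xi|^2\gamma_{ab;\xi}+\xi_b(\gamma_{a\xi;\xi}-\gamma_{\xi\xi;a})-\xi_a\gamma_{b\xi;\xi}.$$

Subtract the same expression with $a$ and $b$ exchanged. We conclude that $S$ is annihilated by

$$\tilde\Lambda^a\xi_b-\tilde\Lambda^b\xi_a,\qquad\text{where }\tilde\Lambda^a=2\gamma_{a\xi;\xi}-\gamma_{\xi\xi;a}.$$

We claim that $\tilde\Lambda=\Lambda$. The equation $L_{ab}F_2=0$ reads

$$\Gamma^r_{ab}H_{rm}=\partial_aH_{bm}+\partial_bH_{am}.$$

At $\theta_1$, where $H=\mathrm{Id}$, it gives

$$\zeta^r=2\partial_\xi H_{\xi r},\qquad\Gamma^r_{a\xi}=\partial_aH_{\xi r}+\partial_\xi H_{ar},$$

and its derivative gives

$$\partial_c\Gamma^m_{ab}=\partial_c\partial_aH_{bm}+\partial_c\partial_bH_{am}-\Gamma^r_{ab}\,\partial_cH_{rm}.$$

Therefore

$$\begin{aligned}
\Lambda^a&=2\partial_\xi^2H_{a\xi}-\zeta^r\partial_\xi H_{ar},\\
2\gamma_{a\xi;\xi}&=2\partial_\xi\partial_aH_{\xi\xi}+2\partial_\xi^2H_{a\xi}-\zeta^r\Gamma^r_{a\xi},\\
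\gamma_{\xi\xi;a}&=2\partial_\xi\partial_aH_{\xi\xi}-\zeta^r\partial_aH_{\xi r}.
\end{aligned}$$

The second line minus the third equals the first, which proves the claim.

Thus $\omega_{ab}(\delta)S=0$ for all $a,b$, and (8.11) gives $S(\delta)S=0$. Write $S=\sum_\kappa S_\kappa u^\kappa$ with real coefficients. Since $S$ is homogeneous,

$$S(\delta)S=\sum_\kappa\kappa!\,S_\kappa^2.$$

Hence $S=0$. As $\theta_1$ is arbitrary, $F_{d+3}=0$ on $B$. By induction, $F_j=0$ on $B$ for every odd $j$.

STEP 6. *Analyticity.*

Consider the smooth families of quadratic forms in $u$, indexed by $\theta\in B$, which are annihilated by all the $L_{ab}$. Each of them satisfies (8.12), which for quadratic forms is a closed linear system of first order. Each is thus determined by its value at $\theta_0$, and the families form a finite-dimensional space.

Fix $a$. By (8.9), this space contains $\delta_a^{2j}F_{2j+2}$ for every $j\ge0$. These families are therefore linearly dependent. In other words, there is a nonzero even polynomial $\Phi$ such that, with $\hat g=\Phi(\partial/\partial\sigma_a)g$ and similar notation for $g_i$ and $g^\theta$,

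$$D^2\hat g^\theta(\theta)=0\qquad\text{for all }\theta\in B.$$

Since the odd $F_j$ vanish, we also have $\nabla\hat g^\theta(\theta)=0$ on $B$. Differentiating this identity in $\theta_b$ gives $\sum_i\partial_b\nu_i\,\nabla\hat g_i=0$. The Jacobian of $\nu$ is invertible, so $\nabla\hat g_i=0$ on $B$, and then $\nabla\hat g=0$ on $B$.

Hence $g,g_1,\dots,g_k$ satisfy a nontrivial linear differential equation with constant coefficients in each variable. On a cube around $\theta_0$ they are exponential polynomials. The $g_i$ and the admissible choices of $g$ span $V$, and $\theta_0$ is arbitrary. So every element of $V$ is analytic on $U$.

Finally, let $g\in V_{\theta_0}$ and $B(\theta_0,r)\subset U$. The function $g(\theta_0+u)-g(\theta_0-u)$ is analytic for $|u|<r$. By Step 5 and linearity, its Taylor series at $0$ is zero. It therefore vanishes identically. □
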